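# The Complexity of Sensitivity-Analysis in the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a Markov decision model with $N$ states and $A$ state-action pairs, in which $k$ states have random transitions. We show that the range of the discount factor splits into at most $N^{O(\log N)}A^{O(k+1)}$ intervals with constant optimal actions. For rational data these can be listed in polynomial time per interval. Under the exponential time hypothesis, neither $\log N$ nor $k$ in the resulting running time can be replaced by a function of smaller order, even if one only asks whether a given action is optimal for every discount factor. That question is coNP-complete in general. The lower bound in $N$ already holds for deterministic models with at most two actions per state and rewards 0 and 1. For these models the largest number of intervals is $N^{\Theta(\log N)}$, without any hypothesis.

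## 1. Introduction

A *Markov decision model* has a state space $E=\{1,\dots,N\}$, $N\ge2$, and a finite action set $A(i)$ for each state $i$. Action $a\in A(i)$ pays the reward $r_{ia}$ and leads to state $j$ with probability $p_{iaj}$. Put $A=\sum_i\#A(i)$. We call a state *random* if one of its actions has more than one possible successor, and we write $k$ for the number of random states. The model is *deterministic* if $k=0$.

A reward received at time $t=0,1,\dots$ has weight $\alpha^t$, where $\alpha\in[0,1)$ is the discount factor. Let $v_i^\alpha$ be the largest expected discounted reward from state $i$. Action $a$ is *$\alpha$-optimal* in $i$ if

$$v_i^\alpha=Q_{ia}(\alpha):=r_{ia}+\alpha\sum_jp_{iaj}v_j^\alpha .\tag{1.1}$$

Let $\mathcal O(\alpha)$ be the set of pairs $(i,a)$ satisfying (1.1). Let $M$ be the number of maximal intervals on which $\mathcal O(\alpha)$ is constant, where single points count as intervals. An action is *stable* if it is $\alpha$-optimal for every $\alpha\in[0,1)$. The *stability problem* is to decide whether a given action is stable. In computational statements the data are rational, with total binary length $L$. Logarithms have base 2.

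It follows from Blackwell [3] and Smallwood [20] that $M$ is finite. Hordijk, Dekker and Kallenberg [11] pass through the intervals by a simplex method over the rational functions. Their operation count is polynomial except for the number of intervals, which they leave as a parameter. This raises two questions. How large can that number be? And must one pass through all the intervals to learn whether one decision depends on the discount factor? We prove the following.

**Theorem 1.1.** *Every model satisfies $M\le N^{6\lceil\log N\rceil}A^{O(k+1)}$. For rational data, all intervals and their optimal actions can be computed in time $ML^{O(1)}$. Hence the stability problem can be solved in time $N^{O(\log N)}A^{O(k)}L^{O(1)}$.*

The *exponential time hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$ (cf. Impagliazzo, Paturi and Zane [12]).

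**Theorem 1.2.** *Consider deterministic models with at most two actions per state and rewards in $\{0,1\}$.*

*(i) There is a $c>0$ such that, for every large $N$, some such model has a state whose optimal action changes at least $N^{c\log N}$ times.*

*(ii) Under ETH, the stability problem for these models cannot be solved in time $N^{o(\log N)}$.*

**Theorem 1.3.** *(i) For general models the stability problem is coNP-complete, even with at most two actions per state.*

*(ii) Under ETH, it cannot be solved in time $N^{O(\log N)}A^{o(k)}L^{O(1)}$.*

Under ETH, passing through all the intervals is therefore optimal in the worst case, up to the constants in the exponents. In contrast, whether an entire *policy* is optimal in all states for all $\alpha$ can be decided in polynomial time from its reduced costs, as in [11, Sect. 3.3].

Much recent work concerns the last interval, on which the Blackwell optimal policies are optimal. See Grand-Clément and Petrik [8], Mukherjee and Kalyanakrishnan [16], and Allamigeon et al. [1]. Feinberg and He [6] study differential properties of the value. For transition probabilities depending on a fixed number of parameters, Junges et al. [13] place related decision problems in NP; their hardness results use an unbounded number of parameters. Our methods are closest to those for parametric shortest paths, which are discussed in Sect. 4.4.

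Section 2 shows how rewards $\pm1$ can imitate prescribed linear functions of the discount factor. Theorems 1.1, 1.2 and 1.3 are proved in Sects. 3, 4 and 5.

## 2. Polynomials with Coefficients $\pm1$

Let $\xi\approx0.755$ be the only real zero of $1-x^2-x^3$. Let $K=2^J$, where $J$ is a sufficiently large integer, and put

$$B=K^{70},\qquad s=K^{50},\qquad \ell=(K^5-K)s .$$

The letter $C$ denotes absolute constants. We regard a polynomial in $\alpha$ as a function of $x=\alpha^B\in[0,1]$, and derivatives are taken with respect to $x$.

It is convenient to record a value and a derivative together. Consider the ring of expressions $u+u'\varepsilon$ with $u,u'\in\mathbb R$ and $\varepsilon^2=0$. The norm $\|u+u'\varepsilon\|=|u|+|u'|$ is submultiplicative. The map

$$F\mapsto[F]=F(\xi)+\xi F'(\xi)\varepsilon$$

preserves sums and products. For $\gamma=[\alpha]$ we have $\gamma^t=\xi^{t/B}(1+(t/B)\varepsilon)$. Hence $\|\gamma^t\|\le C$ for $|t|\le10B$, and

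$$\|1-\gamma^t\|\le Ct/B,\qquad\|(1-\gamma^t)^{-1}\|\le CB/t\qquad(0<t\le B).\tag{2.1}$$

We combine two known devices. One is rounding with bounded partial sums, which Güntürk [9] applied to power series with coefficients $\pm1$. The other is the Prouhet–Thue–Morse product $\prod_i(1-z^{2^i})$.

**Lemma 2.1.** *If $\|w\|\le K^{25}$, there is a polynomial $c=\sum_{t<s}c_t\alpha^t$, with all $c_t=\pm1$, such that $\|[c]-w\|\le C$.*

*Proof.* Let $h=s/2$ and $U=\sum_{t<h}\gamma^t$. Then $U=U_0(1+\tau\varepsilon)$ with $U_0\ge\xi h$ and $0\le\tau\le1$, so $\|U^{-1}\|\le C/h$. The coefficient of $\varepsilon$ in $\gamma^h$ is at least $\xi h/B$. Thus the equation $b+b'\gamma^h=wU^{-1}$ has a real solution with

$$|b|,|b'|\le CB\|w\|/h^2\le CK^{-5}\le1 .$$

So $w=\sum_{t<s}b_t\gamma^t$, where $b_t=b$ for $t<h$ and $b_t=b'$ otherwise.

Choose the signs $c_t$ successively so that all partial sums of $c_t-b_t$ stay in $[-1,1]$. This is possible because every number in $[-2,2]$ can be moved into $[-1,1]$ by adding $1$ or $-1$. Summation by parts and (2.1) give $\|[c]-w\|\le C+Cs/B$. □

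**Lemma 2.2.** *Let $t_0$ be an integer with $9B\le t_0\le10B-\ell$, and let $\|w\|\le K^{-21J}$. There is a polynomial $F=\sum_{t=t_0}^{t_0+\ell-1}\pm\alpha^t$ such that*

$$\|[F]-w\|\le K^{-70J},\qquad|F''(x)|\le K^{-14J}\quad(0\le x\le1).$$

*Proof.* For $J\le j\le5J$ put

$$g_j=\alpha^{t_0+(2^j-2^J)s}\prod_{i=0}^{j-1}\bigl(1-\alpha^{2^is}\bigr).$$

We take $F=\sum_{j=J}^{5J-1}g_jc^{(j)}$, with polynomials $c^{(j)}$ from Lemma 2.1. The $j$-th summand has coefficients $\pm1$ on exactly the $2^js$ consecutive exponents starting at $t_0+(2^j-2^J)s$. So $F$ has the required form.

Put $w_J=w$. By (2.1),

$$\|w_J/[g_J]\|\le CK^{-21J}(CK^{20})^J\le K^{25}.$$

Suppose $\|w_j/[g_j]\|\le K^{25}$. Apply Lemma 2.1 to $w_j/[g_j]$ to obtain $c^{(j)}$, and put $w_{j+1}=w_j-[g_jc^{(j)}]$. Then $\|w_{j+1}/[g_j]\|\le C$. Since $g_{j+1}=g_j\alpha^{2^js}(1-\alpha^{2^js})$, we get $\|w_{j+1}/[g_{j+1}]\|\le CK^{20}\le K^{25}$, and the process continues. Because $2^is/B\le K^{-15}$ for $i<5J$, the final remainder satisfies

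$$\|w-[F]\|\le C\|[g_{5J-1}]\|\le C(CK^{-15})^{5J-1}\le K^{-70J}.$$

For the second assertion, write $F$ as a signed sum of $4Js$ terms

$$G=x^\tau\prod_{i<j}(1-x^{\delta_i}),\qquad 9\le\tau\le10,\quad0<\delta_i\le K^{-15},\quad J\le j<5J.$$

Substitute $x=e^{-u}$ with $u\ge0$, so that $G''=e^{2u}(G_{uu}+G_u)$. On the complex disc of radius 1 around $u$,

$$|G|\le Ce^{-9u}\bigl(2K^{-15}(u+1)\bigr)^j.$$

Cauchy's estimates and $e^{-u}(u+1)^j\le ej^j$ give $|G''|\le C(2jK^{-15})^j\le C(10JK^{-15})^J$. Multiplied by $4Js$, this is at most $K^{-14J}$ for large $J$. □

*Remark.* In Lemma 2.1 it suffices to know $b$ and $b'$ within $1/s$, since this only changes $C$. In our application the coordinates of $w$ are explicit elements of $\mathbb Q(\xi)$ with $O(J^2)$ bits. All the signs can then be found in time $K^{O(1)}$ by rational approximation.

## 3. The Optimal Intervals

### 3.1. Review of Known Results

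A deterministic stationary policy $f$ is optimal in all states if and only if it uses only pairs from $\mathcal O(\alpha)$ (Puterman [19, Ch. 6]). Let $v^\alpha(f)$ be its value vector and $P(f)$ its transition matrix. Its *reduced costs* are

$$v_i^\alpha(f)-r_{ia}-\alpha\sum_jp_{iaj}v_j^\alpha(f).\tag{3.1.1}$$

The policy is optimal exactly when these are all nonnegative. In that case $\mathcal O(\alpha)$ consists of the pairs for which they vanish. By Cramer's rule, (3.1.1) is a polynomial of degree at most $N$, which we call its *numerator*, divided by $\det(I-\alpha P(f))>0$ (cf. [11, Lemma 3.2.1]).

We also use the following bound (Matoušek [14, Theorem 6.2.1]).

**Sign Pattern Theorem.** *The vector of signs in $\{-,0,+\}$ of $p$ real polynomials of degree at most $d\ge1$ in $n$ variables takes at most $(50pd)^n$ values.*

### 3.2. The Number of Intervals

A *route* of length $t$ from $i$ to $j$ is a sequence of $t$ actions, all taken in non-random states, that leads from $i$ to $j$. Let $w^t_{ij}(\alpha)$ be the largest discounted reward of such a route, with $w^0_{ii}=0$. Terms for which no route exists are omitted below. The next lemma adapts the doubling argument of Gusfield [10].

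**Lemma 3.2.1.** *The range $[0,1)$ can be divided into at most $N^{6\lceil\log N\rceil}$ intervals, on each of which every $w^t_{ij}$ with $1\le t\le N$ is a polynomial of degree less than $t$.*

*Proof.* The functions $w^1_{ij}$ are constant. Suppose that a partition works for all $t\le h$. For $h<t\le\min(2h,N)$,

$$w^t_{ij}=\max_u\bigl(w^h_{iu}+\alpha^hw^{t-h}_{uj}\bigr).$$

On an interval of the partition these are at most $N^3$ maxima, each of at most $N$ polynomials of degree less than $N$. The nonzero differences of competing polynomials have fewer than $N^6$ zeros in total. Cutting there multiplies the number of intervals by at most $N^6$; by continuity we may use half-open intervals. The step is needed $\lceil\log N\rceil$ times. □

**Lemma 3.2.2.** *On each of these intervals, $\mathcal O(\alpha)$ takes at most $A^{O(k+1)}$ values.*

*Proof.* Let $y\in\mathbb R^k$ consist of the values $v_j^\alpha$ of the random states. For a non-random state $i$, the value $v_i^\alpha$ is the maximum of the expressions

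$$w^t_{ij}+\alpha^ty_j\quad(j\text{ random}),\qquad\quad w^t_{ij}+\frac{\alpha^tw^h_{jj}}{1-\alpha^h}\quad(j\text{ non-random}),\tag{3.2.1}$$

where $0\le t\le N$ and $1\le h\le N$. Indeed, each expression is the reward of some policy. Conversely, within $N$ steps an optimal stationary policy either reaches a random state or closes a cycle. For a random state $i$ we use the single expression $y_i$.

Multiply all expressions by the positive factor $\prod_{h=1}^N(1-\alpha^h)$. They become polynomials of degree $O(N^2)$ in the $k+1$ variables $(\alpha,y)$. Each state has $O(N^3)$ expressions, so the signs of $O(N^7)$ differences determine a maximizing expression $\phi_i$ for every $i$. Since $N\le A$, the Sign Pattern Theorem leaves $A^{O(k+1)}$ possibilities for $(\phi_i)$.

Given $(\phi_i)$, the set $\mathcal O(\alpha)$ is determined by the signs of the $A$ functions $\phi_i-r_{ia}-\alpha\sum_jp_{iaj}\phi_j$. A second application of the theorem completes the proof. □

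Now fix a value $\mathcal O$ of $\mathcal O(\alpha)$, and a policy $f$ using only pairs from $\mathcal O$. Whether $\mathcal O(\alpha)=\mathcal O$ depends only on the signs of the $A$ numerators of $f$. Hence it holds on at most $2AN+1$ intervals. Together with the two lemmas, this proves the bound on $M$ in Theorem 1.1.

### 3.3. Description of the Algorithm

We give a version of the procedure of [11] in which ties and rounding cause no difficulty. Call a number in $[0,1]$ *critical* if it is 0, 1, or a zero of a nonzero numerator of some policy. Between consecutive critical numbers, $\mathcal O(\alpha)$ is constant.

After scaling, all numerators have integer coefficients of $L^{O(1)}$ bits. Apply the root separation bound to the product of two of them and $\alpha(1-\alpha)$. It gives an explicit $\delta=2^{-L^{O(1)}}$ such that distinct critical numbers differ by more than $3\delta$. Zeros can be isolated and compared, and signs at them evaluated, in polynomial time. For these facts see Basu, Pollack and Roy [2, Ch. 10].

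*Step 0:* Put $\beta:=0$.

*Step 1:* Choose a multiple $\beta'$ of $\delta$ in $(\beta,\beta+3\delta)$. Compute a $\beta'$-optimal policy $f$ by linear programming.

*Step 2:* Let $\beta''$ be the first zero in $(\beta',1)$ of a nonzero numerator of $f$, or 1 if there is none. From the reduced costs of $f$, read off $\mathcal O(\beta)$ and the constant value of $\mathcal O$ on $(\beta,\beta'')$.

*Step 3:* If $\beta''=1$, stop. Otherwise put $\beta:=\beta''$ and return to Step 1.

No nonzero numerator of $f$ vanishes on $(\beta,\beta'')$. So $f$ is optimal there and, by continuity, at the endpoints below 1. If $\beta''<1$, a positive reduced cost drops to zero at $\beta''$, so $\mathcal O$ changes. Hence there are at most $M$ rounds, each taking time $L^{O(1)}$. This completes the proof of Theorem 1.1. □

## 4. Deterministic Models with Rewards 0 and 1

We first build a layered network whose arc costs depend on a real parameter $\lambda$, and whose cheap paths spell out the digits of $\lambda$ (Sect. 4.1). We use these digits as a truth assignment (Sect. 4.2). We then replace the costs by strings of rewards (Sect. 4.3).

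### 4.1. A Network that Reads Digits

Fix $m\ge2$. A *digit* is an element of $\{0,\dots,2^m-1\}$. Put

$$R=m2^m,\qquad\Gamma=40R,\qquad u_j=\Gamma^{m-j},\qquad\kappa_j=2\cdot3^j,\qquad S_j=\kappa_ju_j^2 .$$

We define networks $H_j(\theta)$ for $0\le j\le m$. Each layer has the vertices $0,\dots,R$, and arcs that would leave this range are omitted.

The network $H_0(\theta)$ has the arcs $b\to b$, with cost $2\lambda^2+\theta b\lambda$. For $j\ge1$, the network $H_j(\theta)$ consists of five parts in series:

1. a copy of $H_{j-1}(\theta+\kappa_ju_j)$;
2. for each digit $d$, the arcs $b\to b+d$, with cost $\frac12S_jd^2-\theta u_jbd$;
3. a copy of $H_{j-1}(-2\kappa_ju_j)$;
4. for each digit $d$, the arcs $b\to b-d$, with cost $\frac12S_jd^2$;
5. a copy of $H_{j-1}(\kappa_ju_j)$.

The arcs in parts 2 and 4 have *level* $j$ and *label* $d$. Every path through $H_j(\theta)$ has $2\cdot3^j-1$ arcs, and its cost has leading term $\kappa_j\lambda^2$.

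A path is *consistent* if, for each $i\le j$, all its arcs of level $i$ have the same label $d_i$. Its *reading* is then $z=\sum_{i=1}^jd_iu_i$. Different digit strings give different multiples of $u_j$. Every string occurs on a consistent path starting at vertex 0, because such a path stays below $j2^m\le R$.

**Lemma 4.1.1.** *Let $|\theta|\le6\kappa_ju_j/\Gamma$, and consider a path through $H_j(\theta)$ that starts at $b$.*

*(i) If it is consistent with reading $z$, it ends at $b$ and costs $\kappa_j(\lambda-z)^2+\theta b(\lambda-z)$.*

*(ii) Otherwise it costs at least $S_j/10$, for every real $\lambda$.*

*Proof.* For $j=0$ every path is consistent, with $z=0$. Let $j\ge1$. The three inner parameters are at most $2\kappa_ju_j=6\kappa_{j-1}u_{j-1}/\Gamma$ in absolute value, so the induction hypothesis applies. By completing a square, a consistent inner subpath with reading $z$ costs at least

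$$\tfrac12\kappa_{j-1}(\lambda-z)^2-6R^2S_j .$$

The two arcs of level $j$ together cost at least $-R^2S_j$.

Suppose that an inner subpath is inconsistent, or that two of them have different readings $z,z'$. In the latter case $(\lambda-z)^2+(\lambda-z')^2\ge u_{j-1}^2/2$. In both cases the total cost is at least

$$S_{j-1}/10-19R^2S_j\ge S_j,$$

since $S_{j-1}=1600R^2S_j/3$.

It remains to consider three consistent subpaths with a common reading $z$. Put $e=\lambda-z$, and let $d,d'$ be the labels used in parts 2 and 4. The subpaths start at $b$, $b+d$ and $b+d-d'$. Adding the five costs gives

$$\tfrac12\kappa_j\bigl[(e-du_j)^2+(e-d'u_j)^2\bigr]+\theta b(e-du_j).\tag{4.1.1}$$

If $d=d'$, this is (i). If $d\ne d'$, the bracket is at least $u_j^2/2$. Using half of the quadratic part to absorb the linear term, we find that (4.1.1) is at least

$$\frac{S_j}8-\frac{\theta^2R^2}{\kappa_j}\ge\Bigl(\frac18-\frac{36}{1600}\Bigr)S_j\ge\frac{S_j}{10}.\qquad\square$$

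### 4.2. Encoding a Formula

Let $\Phi$ be a 3-CNF formula in $m^2$ variables, with no repeated or empty clauses. Divide the variables into $m$ blocks of $m$. A digit string $(d_1,\dots,d_m)$ then represents an assignment, the bits of $d_j$ giving the values of block $j$. Let $Z$ be the set of readings $\sum_jd_ju_j$ of the satisfying assignments.

**Lemma 4.2.1.** *In time $2^{O(m)}$ one can construct a layered network with one source, one sink and out-degrees at most two, in which every arc lies on a source-sink path. Each arc $e$ carries integers $X_e,Y_e$ of absolute value $2^{O(m^2)}$. For a positive integer $\kappa=2^{O(m)}$, the costs*

$$c_\pi(\lambda)=\kappa\lambda^2+\sum_{e\in\pi}(X_e\lambda+Y_e)$$

*of the source-sink paths $\pi$ have the following properties.*

*(i) For each $z\in Z$, some path has $c_\pi(z)=0$.*

*(ii) If $|\lambda-z|\ge1/3$ for all $z\in Z$, every path has $c_\pi(\lambda)\ge1$.*

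*Proof.* For each clause take two copies of $H_m(0)$, a lower and an upper one. Redirect a lower arc of level $j$ and label $d$ to the upper copy of its endpoint if giving block $j$ the value $d$ satisfies the clause. Enter at vertex 0 of the lower copy and leave at vertex 0 of the upper copy. A consistent path can do this exactly when its assignment satisfies the clause.

Put these $O(m^6)$ pieces in series, after one plain copy of $H_m(0)$ that is entered and left at vertex 0. Delete everything that is not on a source-sink path. All paths have the same coefficient $\kappa$ of $\lambda^2$, and the stated size bounds hold. Property (i) follows from Lemma 4.1.1(i).

In each piece a path either costs $\kappa_m(\lambda-z)^2$, where $z$ is its reading, or costs at least $\kappa_m/10>1$. If the total cost is less than 1, the path is therefore consistent in every piece, and every reading is at distance less than $1/3$ from $\lambda$. Readings are integers, so they all coincide, and the common reading belongs to $Z$. This proves (ii).

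Finally, replace the at most $2^m$ arcs leaving each vertex by a tree of depth $m$ with out-degrees at most two. Its last arcs carry the original numbers, and its other arcs carry zeros. □

### 4.3. From Costs to Rewards

Choose $J$ to be a sufficiently large constant multiple of $m$, and use the notation of Sect. 2. We may then assume that $\kappa$ and the number of arcs are at most $K$, that $\sum_e(|X_e|+|Y_e|)\le K^J$, and that $Z\subset[0,K^J]$. Let $T\le K$ be the common length of the paths.

The quadratic part of the costs will come from

$$q(x)=(1-x^2-x^3)^2(1-x+x^2)=1-x-x^2+x^4-x^5+x^7+x^8 .$$

With $y=(x-\xi)/\xi$ we have $|y|\le1$ on $[0,1]$, and $q(x)=y^2\omega(x)$ for a fixed polynomial $\omega$ that is positive on $[0,1]$. Put

$$\eta=K^{-23J},\qquad\sigma=2\omega(\xi)/\kappa,\qquad\lambda=y/\eta .$$

Since $x=\alpha^B$, the parameter $\lambda$ is an increasing function of $\alpha\in[0,1)$. Its range contains $[-K^{J+1},K^{J+1}]$.

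We describe a model with rewards $\pm1$. State 1 has two actions, $a$ and $a'$. Each begins a chain of $9B$ steps. The rewards on these chains are chosen so that the discounted reward of the chain of $a'$, minus that of $a$, equals $-2q(\alpha^B)$. This is possible because $q$ has degree 8 and coefficients in $\{-1,0,1\}$.

The chain of $a'$ leads to the source of the network. An arc $e$ in layer $t=0,\dots,T-1$ is replaced by a chain of $\ell$ steps. Its rewards are the signs given by Lemma 2.2 for

$$t_0=9B+t\ell,\qquad w=-\sigma(\eta^2Y_e+\eta X_e\varepsilon).$$

The chain of $a$ is followed by $T$ such chains in series, with $w=-\sigma\eta^2/2$ for the first and $w=0$ for the others. The lemma applies, because $T\ell\le B$ and $\|w\|\le CK^{-22J}\le K^{-21J}$. Both branches enter the same absorbing state at time $9B+T\ell$.

The model is deterministic, has at most two actions per state, and is constructed in time $K^{O(1)}=2^{O(m)}$. Replacing each reward $r$ by $(r+1)/2$ gives rewards 0 and 1 and changes no optimal action. We calculate with the rewards $\pm1$.

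**Lemma 4.3.1.** *If $\lambda\in Z$, then $a'$ is the only optimal action in state 1. If $|\lambda-z|\ge1/3$ for all $z\in Z$, then $a$ is the only one.*

*Proof.* Let $\Delta_\pi$ be the discounted reward of $a'$ followed by the path $\pi$, minus that of $a$. Then $Q_{1a'}-Q_{1a}=\max_\pi\Delta_\pi$.

By Lemma 2.2 and Taylor's formula, a chain built for $w=u+u'\varepsilon$ contributes $u+u'y$, with an error of at most $\eta^3+K^{-14J}y^2$. Adding the contributions of the $2T$ chains gives, for every $\alpha\in[0,1)$,

$$\frac{\Delta_\pi}{\eta^2}=-2\omega(x)\lambda^2-\sigma\Bigl(\sum_{e\in\pi}(X_e\lambda+Y_e)-\frac12\Bigr)+\rho,\qquad|\rho|\le2K\bigl(\eta+K^{-14J}\lambda^2\bigr).\tag{4.3.1}$$

Suppose first that $|\lambda|>K^{J+1}$, so that $\lambda\notin Z$. The last two terms of (4.3.1) are together at most $C\lambda^2/K$. Since $\omega$ has a positive minimum on $[0,1]$, every $\Delta_\pi$ is negative.

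Now let $|\lambda|\le K^{J+1}$. Replacing $\omega(x)$ by $\omega(\xi)$ changes (4.3.1) by at most $C\eta|\lambda|^3$. This error and $|\rho|$ together are at most $K^{-J}$, which is less than $\sigma/4$. As $2\omega(\xi)=\sigma\kappa$, we obtain

$$\Bigl|\frac{\Delta_\pi}{\sigma\eta^2}-\Bigl(\frac12-c_\pi(\lambda)\Bigr)\Bigr|\le\frac14 .$$

Both assertions now follow from Lemma 4.2.1. □

*Proof of Theorem 1.2.* (i) Take the formula with no clauses. Then $Z$ consists of $2^{m^2}$ integers. At each of them only $a'$ is optimal, and at the half-integers between them only $a$ is optimal. The model has $2^{O(m)}$ states. Adding isolated absorbing states gives the result for every large $N$.

(ii) By Lemma 4.3.1, action $a$ is stable if and only if $\Phi$ is unsatisfiable. For a formula with $\nu$ variables, take $m=\lceil\sqrt\nu\,\rceil$. Then $N=2^{O(\sqrt\nu)}$, so a running time $N^{o(\log N)}$ would solve 3-SAT in time $2^{o(\nu)}$. □

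### 4.4. Comparison with Parametric Shortest Paths

If arc lengths are linear in a parameter, the shortest distance in an $N$-vertex network has at most $N^{O(\log N)}$ linear pieces (Gusfield [10]). Carstensen [4] showed that this order is attained. Mulmuley and Shah [17] simplified her construction, and Gajjar and Radhakrishnan [7] made it planar. The recursion in Sect. 4.1, with three copies and shifted vertices, is modelled on these constructions. The idea of placing the intended solutions on a parabola goes back to the hardness proofs of Pardalos and Vavasis [18] and Matsui [15].

In the linear setting, large numbers are indispensable. If the arc slopes are integers bounded by $W$, there are at most $2NW+1$ path slopes, and hence at most that many pieces. Theorem 1.2 shows that small data give no such protection under discounting. Through Lemma 2.2, the powers of $\alpha$ supply the required precision.

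## 5. Models with Random States

If an action is not stable, then by continuity it fails to be optimal on an open interval. It then fails between two consecutive critical numbers, and so at some multiple of the number $\delta$ of Sect. 3.3. Such a discount factor has polynomial length and can be checked by linear programming. Thus the stability problem is in coNP.

For the lower bounds we use SUBSET SUM: given $\nu$ nonnegative integers and a target $t\ge0$, decide whether some subset has sum $t$. This problem is NP-complete. Under ETH it cannot be solved in time $2^{o(\nu)}$ times a polynomial in the input length. This follows from the sparsification lemma [12] and the reduction in [5, Sect. 34.5.5], which uses two integers per variable and per clause.

Divide the integers into $m$ blocks of $g$, adding zeros if necessary, and put $n=2^g$. For $0\le d<n$, let $w_j(d)$ be the sum of the members of block $j$ selected by the bits of $d$. Let $S$ be the sum of all the integers plus $t+8$. In this section put

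$$u_j=2S(100n)^{m-j},\qquad\theta_j=u_j/16\qquad(0\le j\le m).$$

We use two *towers*. The first has origin $z_0=0$ and steps $s_j(d)=du_j+w_j(d)$. The second has origin $z_0=t$ and steps $s_j(d)=du_j$. In both towers $0\le s_j(d)\le nu_j$, and different steps of level $j$ differ by at least $u_j/2$.

A tower has states $(j,+)$ and $(j,-)$ for $0\le j\le m$. In each state with $j\ge1$ a number $d\in\{0,\dots,n-1\}$ is chosen. These choices define costs by

$$c_0^\pm=(\lambda-z_0)^2\pm\theta_0(\lambda-z_0),$$

$$c_j^\pm=p\,c_{j-1}^++(1-p)\,c_{j-1}^-+s^2\mp\theta_js,\qquad p=\frac12+\frac{\pm\theta_j-2s}{2\theta_{j-1}},\tag{5.1}$$

where $s=s_j(d)$ is the step chosen in $(j,\pm)$. Since $\theta_j+2s\le3nu_j\le\theta_{j-1}/2$, we have $p\in[\frac14,\frac34]$. The *cost of the tower* is $(c_m^++c_m^-)/2$.

**Lemma 5.1.** *If $(j,+)$ and $(j,-)$ choose the same $d_j$ for every $j$, the tower costs $(\lambda-z)^2$, where $z=z_0+\sum_js_j(d_j)$. Otherwise it costs at least 1, for every real $\lambda$.*

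*Proof.* If $c_{j-1}^\pm=e^2\pm\theta_{j-1}e$, then (5.1) gives $c_j^\pm=(e-s)^2\pm\theta_j(e-s)$. This proves the first assertion.

Let $j$ be the first level at which the choices differ. Then

$$c_j^\pm=e_\pm^2\pm\theta_je_\pm\ge\tfrac12(e_\pm^2-\theta_j^2),\qquad|e_+-e_-|\ge8\theta_j .$$

Thus $e_+^2+e_-^2\ge32\theta_j^2$. Every average of $c_j^+$ and $c_j^-$ with weights in $[\frac14,\frac34]$ is therefore at least $\frac72\theta_j^2$. A later level $i$ lowers this bound by at most $\theta_i^2/4$, because $s^2\mp\theta_is\ge-\theta_i^2/4$. These losses total less than $\theta_j^2/2$, and $3\theta_j^2\ge1$. □

Let $c(\lambda)$ be the average of the costs of the two towers. When the choices agree within each tower, the two numbers $z$ are

$$\sum_jd_ju_j+\sum_jw_j(d_j)\qquad\text{and}\qquad\sum_jd_j'u_j+t .$$

They are integers in $[0,u_0)$. Reducing modulo $u_m=2S$ shows that they can be made equal if and only if some subset has sum $t$. In that case $c(\lambda)=0$ for suitable choices and some $\lambda\in[0,u_0)$. Otherwise Lemma 5.1 gives $c(\lambda)\ge1/4$ for all choices and all $\lambda$.

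*Proof of Theorem 1.3.* Put $\lambda=u_0(2\alpha-1)$. We turn the towers into a model in which, under every deterministic stationary policy, state $(j,\pm)$ has value

$$-(\alpha/2)^j\,c_j^\pm(\lambda).\tag{5.2}$$

Rewards not mentioned are zero, and all chains end in an absorbing state.

Each state $(0,\pm)$ begins a deterministic chain of three steps. Its rewards are the coefficients of $-c_0^\pm$, written as a polynomial in $\alpha$. This gives (5.2) for $j=0$.

Let $\Omega>0$ bound the absolute values of all the constants $s^2\mp\theta_js$ in (5.1). Add two deterministic chains of $m$ steps, whose last rewards are $\Omega$ and $-\Omega$. Action $d$ in state $(j,\pm)$ leads to $(j-1,+)$ and $(j-1,-)$ with probabilities $p/2$ and $(1-p)/2$. With probabilities $p'$ and $p''$ it enters the two added chains, $j-1$ steps before the payment, where

$$p'+p''=\frac12,\qquad p'-p''=-\frac{s^2\mp\theta_js}{2^j\Omega}.$$

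Both are nonnegative, and (5.2) follows by induction from (5.1).

The initial state has two actions. Action $a'$ moves to each of the four states of level $m$ with probability $1/4$, and earns $-\alpha(\alpha/2)^mc(\lambda)$. Action $a$ begins a chain that pays $-2^{-m}/8$ at time $m+1$, and earns $-\alpha(\alpha/2)^m/8$. Hence $a$ is stable if and only if no subset has sum $t$. The model has

$$k=4m+1,\qquad N=O(m),\qquad A=O(m2^g).$$

For $g=1$ this is a polynomial reduction with at most two actions per state, which proves (i). For $g=\lceil\log\nu\rceil$ the reduction is still polynomial, and $k\log A=O(\nu)$ and $(\log N)^2=o(\nu)$. An algorithm as in (ii) would therefore solve SUBSET SUM in time $2^{o(\nu)}$ times a polynomial, contrary to ETH. □

*Remarks.* i) The dependence of $M$ on $k$ in Theorem 1.1 is also of the right order. Let all the integers and the target be zero. Then only $a'$ is optimal at each of the $n^m$ points $\lambda=\sum_jd_ju_j$, and only $a$ is optimal one unit to the right of each. For $n\ge m$ this gives $M\ge A^{\Omega(k)}$.

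ii) A usual task in sensitivity-analysis is to find the largest interval around a given discount factor on which a given decision stays optimal. In both constructions $a$ is optimal at $\alpha=0$. The lower bounds on the running time therefore apply to this task as well.

iii) The lower bounds concern exact optimality. The two actions in Sect. 4.3 differ in value by very small amounts near the points of $Z$, and we have not tried to reduce the constants.

iv) In Sect. 4.3 the optimal action in state 1 changes at discount factors $1-\Theta(1/B)$, which tend to 1 as the model grows. We do not know the complexity of the stability problem for deterministic models with rewards 0 and 1 when $\alpha$ is confined to a fixed range such as $[0,0.99]$.
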